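# Inclusions Between Teams That Identify Languages up to Finitely Many Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine $\mathbf{TxtEx}^*$-identifies a language if, from positive data, it converges to a grammar with finitely many errors. Jain and Sharma classified teams of such machines with success ratio at least $2/3$. This paper treats all ratios, with finitely many errors allowed to every learner.

We prove that $k$-out-of-$l$ teams can replace $m$-out-of-$n$ teams if and only if $l$ fixed voting rules, applied to the conjectures in order of convergence, can do so. Inclusion between team classes is therefore decidable. Below ratio $2/3$, no two team or probabilistic classes coincide, and inclusion between teams of equal ratio is divisibility. For $k=1$, replacement is possible exactly when $n<2m+l-1-\lceil (m-1)/2^l\rceil$. A $k$-out-of-$l$ team can replace success probability $p$ if $p>2^q/(2^{q+1}-1)$, where $q=\lfloor l/k\rfloor$, and in general cannot if $p$ is below this value. All the separations come from one diagonalization, based on maximal sets.

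## 1 Introduction

An $m$-out-of-$n$ team consists of $n$ learning machines, at least $m$ of which must succeed. The basic question about teams is when every $m$-out-of-$n$ team can be replaced by a $k$-out-of-$l$ team. For identification of computable functions in the limit, the work of Pitt [17] and Pitt and Smith [18] gives the answer $\lfloor n/m\rfloor\le\lfloor l/k\rfloor$.

Jain and Sharma [13] discovered that this answer fails for languages presented by positive data. They considered final grammars with no errors, with a bounded number of errors, and with any finite number of errors. Below success ratio $2/3$ they settled a number of cases, and they pointed out obstacles to a general answer.

The present paper gives a general answer for the third criterion, $\mathbf{TxtEx}^*$. In the following results, both the given learners and their replacements may make finitely many errors.

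(a) Replacement is possible if and only if a certain finite system of intersecting set families exists (Theorem 2). In particular, the question is decidable.

(b) Team and probabilistic classes with success ratio below $2/3$ are pairwise distinct. At each such ratio, one team class is contained in another exactly when the size of the first team divides that of the second (Theorems 3 and 4).

(c) Every $m$-out-of-$n$ team can be replaced by a $1$-out-of-$l$ team if and only if
$$n<2m+l-1-\lceil (m-1)/2^l\rceil$$
(Theorem 5).

(d) With $q=\lfloor l/k\rfloor$, probabilistic identification is contained in $k$-out-of-$l$ identification for success probabilities above $2^q/(2^{q+1}-1)$, and is not for probabilities below this value (Theorem 6).

Section 2 compares these results with earlier work and describes the method. Sections 3 and 4 fix notation and definitions. Section 5 contains the proofs.

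## 2 Discussion

Write $\mathbf{Team}^m_n\mathbf{TxtEx}$ for the collections of languages that an $m$-out-of-$n$ team can identify exactly, and $\mathbf{Team}^m_n\mathbf{TxtEx}^*$ for those it can identify up to finitely many errors.

Two collapses for the starred classes were proved in [13, Corollaries 2 and 4]. Every ratio above $2/3$ gives the power of one machine, and all teams of ratio $2/3$ are equivalent. Theorem 4 shows that there are no other collapses. The table contrasts some of our results with their error-free counterparts [13, Corollary 10, Theorem 26, Corollary 15].

| Question | $\mathbf{TxtEx}$ [13] | $\mathbf{TxtEx}^*$ (this paper) |
|---|---|---|
| $\mathbf{Team}^m_{2m}\subseteq\mathbf{Team}^k_{2k}$ | iff $m$ divides $k$ or $m$ is odd | iff $m$ divides $k$ |
| $\mathbf{Team}^m_{2m}\subseteq\mathbf{Team}^1_3$ | always | iff $m\le 9$ |
| Team classes with ratio in $(5/8,2/3)$ | all equal | all different |

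Several diagonalizations in [13], such as Theorems 10 and 19 there, already defeat teams that may make finitely many errors. Their witnesses, however, are identified by the given team without errors. Such witnesses cannot separate $3$-out-of-$6$ from $1$-out-of-$2$ teams, or $5$-out-of-$8$ from $2$-out-of-$3$ teams [13, Corollary 7, Theorem 31]. Our witnesses make essential use of errors. For the same reason, we do not answer the question following Theorem 14 of [13], which asks for error-free witnesses.

Combinatorial descriptions of team inclusions are known for one-shot learning of functions, through work of Kummer [14], Ambainis [2], and Ambainis, Apsītis, Freivalds and Smith [3]. The survey [1] singles out language learning as a setting in which general results were lacking. More recently, Charikar, Pabbaraju and Tewari [6] characterized identification by lists of guesses through a tell-tale condition. Their characterization concerns exact identification and does not require learners to be computable.

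The simulations in [13] first order the machines by the time at which they appear to have converged. Some then take majority votes among the conjectures. Others go further, for instance by testing the conjectures against the text. Our main theorem says that, for $\mathbf{TxtEx}^*$, ordering and voting account for every inclusion, provided that majorities are generalized to intersecting families.

The lower bound rests on a property of cohesive sets: every r.e. set almost contains, or almost misses, such a set. We give the team's grammars cohesive sets on which to disagree. A simulator's grammar must then take one side in each pattern of disagreement, and so it defines a voting rule. The oracle $\emptyset''$ can find these rules and a pattern on which they fail. By the recursion theorem, the disagreements that would spoil this pattern can then be made finite. Since finite errors are permitted, the given team succeeds and the simulator fails.

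The ingredients are Friedberg's maximal set construction [8] and a weighted form of the locking and stabilizing sequences of Blum and Blum [4] and Fulk [9]. The numerical consequences use the theorems of Erdős, Ko and Rado [7] and Lovász [15].

## 3 Notation

For standard recursion theory see [19]. $N$ is the set of natural numbers, $[a\,..\,b]=\{x\in N\mid a\le x\le b\}$, and $[n]=[1\,..\,n]$. An $m$-set is a set with $m$ elements. The map $\langle\cdot,\cdot\rangle$ is a recursive bijection from $N^2$ to $N$.

$W_g$ is the r.e. language with grammar $g$ in a fixed acceptable numbering, and $W_{g,s}$ is the part enumerated within $s$ steps. We write $A=^*B$ if $A$ and $B$ differ in finitely many elements. A grammar $g$ is *correct* for $L$ if $W_g=^*L$, and *wrong* otherwise.

An infinite set $C$ is *cohesive* if, for every $g$, one of $C\cap W_g$ and $C-W_g$ is finite. A relation is $\Sigma_3$ if and only if it is r.e. in $\emptyset''$. Every $\Sigma_3$ relation $R(x)$ can be written as $(\exists y)[W_{f(x,y)}\text{ is infinite}]$ with $f$ recursive.

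The letters $\sigma,\tau$ denote finite sequences over $N\cup\{\#\}$, and $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$. The set of numbers occurring in $\sigma$ is $\mathrm{content}(\sigma)$. Team parameters always satisfy $1\le m\le n$ and $1\le k\le l$, and success probabilities lie in $(0,1]$. For $q\ge1$ put
$$\theta_q=\frac{2^q}{2^{q+1}-1}.$$
The sequence $\theta_1,\theta_2,\theta_3,\ldots$ begins $2/3,\,4/7,\,8/15$ and decreases to $1/2$.

## 4 Definitions

### 4.1 Language Identification

A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ in which the numbers that occur are exactly those of $L$. Its prefix of length $s$ is $T[s]$. A *learning machine* is a total computable map from finite sequences to grammars.

**Definition 1** [11, 5, 16]. A machine $\mathbf M$ *$\mathbf{TxtEx}^*$-identifies* a text $T$ for $L$ if $\mathbf M(T[s])$ converges to a correct grammar for $L$. A collection of r.e. languages is in $\mathbf{TxtEx}^*$ if one machine identifies every text for each of its members.

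From now on, "identifies" refers to this criterion.

### 4.2 Team Identification

**Definition 2** [13]. A collection $\mathcal L$ is in $\mathbf{Team}^m_n\mathbf{TxtEx}^*$ if there are $n$ machines, not necessarily distinct, such that every text for a member of $\mathcal L$ is identified by at least $m$ of them. The *ratio* of this class is $m/n$.

We abbreviate this class to $\mathbf{Team}^m_n$. Repeating each machine $j$ times gives $\mathbf{Team}^m_n\subseteq\mathbf{Team}^{jm}_{jn}$.

### 4.3 Probabilistic Identification

A probabilistic machine $\mathbf P$ has access to a sequence of tosses of a fair coin with finitely many sides. For each such sequence it behaves as a learning machine. The number of sides is immaterial [13, Lemma 3].

**Definition 3** [17, 13]. A collection $\mathcal L$ is in $\mathbf{Prob}^p\mathbf{TxtEx}^*$ if some $\mathbf P$ identifies each text for a member of $\mathcal L$ with probability at least $p$. The *ratio* of this class is $p$.

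We abbreviate this class to $\mathbf{Prob}^p$. By König's lemma, $\mathbf P$ uses boundedly many tosses on each input. Hence the set $G(\sigma)$ of its possible outputs on $\sigma$ is finite and can be computed. For $\sigma\subseteq\tau$, the rational number
$$\kappa(\sigma,\tau,g)=\Pr[\mathbf P(\sigma')=g\text{ whenever }\sigma\subseteq\sigma'\subseteq\tau]$$
can also be computed. The probability that $\mathbf P$ converges to $g$ on $T$ is the nondecreasing limit
$$\gamma_T(g)=\lim_{s\to\infty}\ \inf_{u\ge s}\kappa(T[s],T[u],g).\tag{1}$$

A team of $l$ machines can be regarded as a probabilistic machine that selects a member by one toss of an $l$-sided coin. Thus $\mathbf{Team}^k_l\subseteq\mathbf{Prob}^{k/l}$. For such a machine, every value of $\kappa$ is a multiple of $1/l$.

### 4.4 Voting Rules

A family of sets is *intersecting* if any two of its members, equal or not, have a common element. The empty family is allowed.

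**Definition 4.**

(a) A *rule* of *length* $t\ge1$ is a pair $(t,\mathcal F)$, where $\mathcal F$ is an intersecting family of subsets of $[t]$. It *accepts* a nonempty finite set $A$ if $t\le\max A$ and $A$ contains a member of $\mathcal F$.

(b) An *$(m,n;k,l)$-scheme* is a list of at most $l$ rules, repetitions allowed, such that each $m$-subset of $[n]$ is accepted by at least $k$ of them.

(c) A *weighted system* is a finite list of rules with nonnegative real weights of sum at most $1$. The *score* of $A$ is the total weight of the rules that accept $A$.

Think of $A$ as the positions of the successful machines in the order of convergence. A rule of length $t$ waits for $t$ machines to converge, which is guaranteed to happen when $t\le\max A$.

## 5 Results

### 5.1 Simulations

**Proposition 1.** *If an $(m,n;k,l)$-scheme exists, then $\mathbf{Team}^m_n\subseteq\mathbf{Team}^k_l$.*

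PROOF. Discard rules of length greater than $n$, since they accept no subset of $[n]$. Let $n$ machines be given. As in [13], order them on input $\sigma$ by the time of their most recent mind change, earliest first, breaking ties by index. A machine with no mind change has time $0$. Let $g_i(\sigma)$ be the conjecture of the machine in position $i$.

To a rule $(t,\mathcal F)$ assign the machine that outputs a grammar for
$$V=\bigcup_{B\in\mathcal F}\ \bigcap_{i\in B}W_{g_i(\sigma)},$$
computed from $\mathcal F$ and $g_1(\sigma),\dots,g_t(\sigma)$ alone.

Suppose that at least $m$ of the given machines identify a text for $L$, and that exactly $r$ converge on it. These $r$ machines eventually occupy the first $r$ positions in a fixed order, with final grammars $g_1,\dots,g_r$. Let $A\subseteq[r]$ be the positions of $m$ successful machines.

If $(t,\mathcal F)$ accepts $A$, then $t\le r$, so its machine converges. Choose $B\in\mathcal F$ with $B\subseteq A$. Since $\mathcal F$ is intersecting, the final set $V$ satisfies
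$$\bigcap_{i\in B}W_{g_i}\subseteq V\subseteq\bigcup_{i\in B}W_{g_i}.$$
Hence $V=^*L$, and at least $k$ of the new machines succeed. Add arbitrary machines if there are fewer than $l$. ∎

Part (b) of the next proposition adapts the proof of [13, Theorem 4].

**Proposition 2.**

*(a) If $p>\theta_q$, then $\mathbf{Prob}^p\subseteq\mathbf{Team}^1_q$.*

*(b) $\mathbf{Prob}^{2/3}\subseteq\mathbf{Team}^2_3$.*

PROOF. Let $\mathbf P$ identify $T$ with probability at least $p$, and put $\gamma=\sum_g\gamma_T(g)$. Then $p\le\gamma\le1$, and the wrong grammars contribute at most $\gamma-p$ to this sum.

A *ballot* is a finitely supported map $v$ from grammars to nonnegative rationals, with total $|v|>0$. Let $\mathrm{maj}(v)$ be a grammar for
$$\Bigl\{x\Bigm|\sum_{g:\,x\in W_g}v(g)>|v|/2\Bigr\}.$$
It is correct whenever the wrong grammars have weight less than $|v|/2$.

Call $(s,v)$ *sound* if $\kappa(T[s],T[u],g)\ge v(g)$ for all $g$ and all $u\ge s$. An unsound pair is exposed after finitely much of $T$. So, given a decidable set of ballots, a machine can converge to the first sound pair whose ballot is in that set, if there is one. We then say that it *finds* the ballot.

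By (1), a sound pair has $v\le\gamma_T$. Conversely, if $v(g)<\gamma_T(g)$ throughout the support of $v$, then $(s,v)$ is sound for large $s$. In particular, a ballot of any prescribed rational total in $(0,\gamma)$ can be found.

(a) Since $(2-2^{-q})p>1$, there are positive rationals $a_1,\dots,a_q$ with
$$a_1<p,\qquad a_{j+1}<p+a_j/2\quad(j<q),\qquad 1<p+a_q/2.$$
Machine $j$ looks for a ballot of total $a_j$ and outputs its majority grammar. Take the largest $j$ with $a_j<\gamma$. Machine $j$ converges. Moreover $\gamma<p+a_j/2$, so the wrong weight in its ballot is less than $a_j/2$. It therefore succeeds.

(b) The first machine finds a ballot that gives weight $2\alpha$ to a single grammar $g_0$, for some $0<\alpha<1/3$, and outputs $g_0$. Note that $\alpha<\gamma_T(g_0)$. The other two machines use the current guess of $(g_0,\alpha)$, which stabilizes.

The second machine finds a ballot $v$ with $v(g_0)\ge\alpha$ and $|v|=2/3-\alpha/2$. It lowers $v(g_0)$ by $\alpha$ and outputs the majority grammar of the result. It succeeds if the remaining wrong weight is below $1/3-3\alpha/4$. The third machine looks for a ballot of total $2/3+\alpha/4$ and outputs its majority grammar.

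If $\gamma\le2/3+\alpha/4$, the wrong weight is at most $\alpha/4$, and the first two machines succeed. Otherwise the third machine converges, and it succeeds because the wrong weight is at most $1/3$. In this case either $g_0$ is correct, or the second machine is left with wrong weight at most $1/3-\alpha$ and succeeds. ∎

### 5.2 Diagonalization Tools

For $c\in N$ let $Z_c=\{\langle0,\langle c,y\rangle\rangle\mid y\in N\}$. Given a grammar $z$, we call $C_c=Z_c-W_z$ its $c$-th *cell*.

The first lemma allows a $\emptyset''$-computation to inspect the cells and then decide which of them are infinite. Its proof combines Friedberg's construction [8] with the marker dumping used in standard $\Sigma_3$-completeness proofs [19].

**Lemma 1.** *Let $\Gamma$ be a partial function, computable in $\emptyset''$, from $N$ to canonically given finite sets. There is a grammar $z$ with the following properties.*

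*(a) $W_z$ contains every number outside $\bigcup_cZ_c$, and every cell is finite or cohesive.*

*(b) If $\Gamma(z)$ is defined, then $C_c$ is infinite for each $c\in\Gamma(z)$, and $\bigcup_{c\notin\Gamma(z)}C_c$ is finite.*

PROOF. By the recursion theorem, the enumeration of $W_z$ may use $z$. The relation $\Gamma(z)=K$ is $\Sigma_3$. So, uniformly in $z$, there are a recursive list of finite sets $K_y$ and uniformly r.e. sets $E_y$ such that
$$\Gamma(z)=K\iff(\exists y)[K_y=K\text{ and }E_y\text{ is infinite}].$$

All numbers outside $\bigcup_cZ_c$ are enumerated into $W_z$ in the background. At any moment, let $a(c,0)<a(c,1)<\cdots$ be the elements of $Z_c$ not yet enumerated. The *$e$-state* of $x$ at stage $s$ is the bit string recording membership of $x$ in $W_{0,s},\dots,W_{e,s}$. States are ordered lexicographically. Stage $s$ has two steps.

1. For each $c\le s$, look for $e<j\le s$ such that $a(c,j)$ has a higher $e$-state than $a(c,e)$. If there are any, take the least $e$ and then the least $j$, and enumerate $a(c,e),\dots,a(c,j-1)$.
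2. For each $y\le s$ such that $E_y$ gains an element at stage $s$, enumerate all $a(c,e)$ with $c\notin K_y$ and $y\le\langle c,e\rangle\le s$.

For (a), suppose that $C_c$ is infinite. Then each $a(c,e)$ reaches a limit, and these limits list $C_c$. If $C_c$ is not cohesive, let $e$ be least such that $W_e$ splits it into two infinite parts. Almost all elements of $C_c$ agree on membership in $W_0,\dots,W_{e-1}$. Hence there are $e\le i<j$ such that the final $a(c,i)$ and $a(c,j)$ agree on those sets, while only $a(c,j)$ is in $W_e$. At all late stages $a(c,j)$ has a higher $i$-state than $a(c,i)$. Step 1 then enumerates one of the final $a(c,0),\dots,a(c,i)$, a contradiction.

For (b), let $\Gamma(z)=K$ and first take $c\in K$. If $y$ acts on position $(c,e)$ in step 2, then $y\le\langle c,e\rangle$ and $K_y\ne K$, so $E_y$ is finite. Thus step 2 acts on this position finitely often. Once it has stopped, and $a(c,0),\dots,a(c,e-1)$ have settled, every change of $a(c,e)$ raises its $e$-state. By induction on $e$, all positions settle, so $C_c$ is infinite.

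Finally, choose $y$ with $K_y=K$ and $E_y$ infinite. If $c\notin K$ and $\langle c,e\rangle\ge y$, then $a(c,e)$ changes infinitely often, so $C_c$ has at most $e$ elements. The cells outside $K$ therefore have at most $y$ elements altogether. ∎

Call an r.e. language *thick* if its complement is a finite union of sets, each finite or cohesive. The next lemma is a form of the classical fact that maximal sets are hypersimple.

**Lemma 2.** *Let $L$ be thick. Let $\mathcal D$ be an r.e. family of canonically given finite sets, each of which meets $N-L$. Then some finite $X\subseteq N-L$ meets every member of $\mathcal D$.*

PROOF. Suppose not. Then for every $b$ there is $D\in\mathcal D$ with $D\cap[0\,..\,b]\subseteq L$, and such a $D$ can be found by search. It contains an element of $N-L$ above $b$. Iterating gives a recursive sequence $b_0<b_1<\cdots$ such that each interval $[b_i+1\,..\,b_{i+1}]$ meets $N-L$.

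Write $N-L$ as a union of $r$ finite or cohesive sets, and group the intervals by $i$ modulo $r+1$. This gives $r+1$ disjoint recursive sets, each with infinitely many elements of $N-L$. Two of them meet the same one of the $r$ sets infinitely, which is impossible. ∎

Now fix a probabilistic machine $\mathbf P$. A *condition* is a pair $\pi=(\sigma,X)$ with $X$ finite and disjoint from $\mathrm{content}(\sigma)$. A condition $(\sigma',X')$ *extends* $\pi$ if $\sigma\subseteq\sigma'$ and $X\subseteq X'$. We say that $\pi$ *fits* $L$ if $\mathrm{content}(\sigma)\subseteq L$ and $X\cap L=\emptyset$. Define
$$w_\pi(g)=\inf\{\kappa(\sigma,\tau,g)\mid\tau\supseteq\sigma,\ \mathrm{content}(\tau)\cap X=\emptyset\},\qquad \|\pi\|=\sum_gw_\pi(g).$$

The function $w_\pi$ vanishes outside $G(\sigma)$, and $\|\pi\|\le1$. Extending a condition does not decrease any $w_\pi(g)$. The reals $w_\pi(g)$ and $\|\pi\|$ are uniformly computable in $\emptyset'$. If $\mathbf P$ is a team of $l$ machines, they are multiples of $1/l$.

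**Lemma 3.** *Let $L$ be thick and let $\rho_0$ be a condition that fits $L$. There are a text $T$ for $L$ and conditions $\rho_1,\rho_2,\dots$ that fit $L$, each extending its predecessor, such that*
$$\gamma_T(g)\le\sup_iw_{\rho_i}(g)\quad\text{for every }g.$$

PROOF. List all pairs $(g,r)$ with $r$ rational, each infinitely often. Given $\rho_i=(\sigma,X)$, treat the $i$-th pair $(g,r)$ as follows.

*Case 1: Some $\tau\supseteq\sigma$ with content in $L$ has $\kappa(\sigma,\tau,g)<r$.* Replace $\sigma$ by $\tau$.

*Case 2: There is no such $\tau$.* Apply Lemma 2 to the contents of all $\tau\supseteq\sigma$ with $\kappa(\sigma,\tau,g)<r$, and add the resulting finite set to $X$. The new condition gives $g$ weight at least $r$.

In both cases, obtain $\rho_{i+1}$ by then appending the $i$-th term of a fixed text for $L$. Let $T$ be the union of the sequences constructed.

If $r>\sup_iw_{\rho_i}(g)$, then Case 1 applies whenever $(g,r)$ is treated. So $\inf_{u\ge s}\kappa(T[s],T[u],g)<r$ for infinitely many $s$, and (1) gives $\gamma_T(g)\le r$. ∎

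### 5.3 The Characterization

For $i\ge1$, let $h_i(L)$ be the least $y$ with $\langle i,y\rangle\notin L$, if there is one. Define
$$\mathcal L_{m,n}=\{L\text{ r.e.}\mid h_i(L)\text{ exists and is correct for }L\text{ for at least }m\text{ values }i\in[n]\}.$$
This is a variant of the self-describing collections of [13], with grammars coded by omissions. It belongs to $\mathbf{Team}^m_n$: machine $i$ outputs the least $y$ such that $\langle i,y\rangle$ has not appeared.

**Theorem 1.** *Suppose that $\mathbf P$ identifies every text for a member of $\mathcal L_{m,n}$ with probability at least $p$. For every $p'<p$ there is a weighted system in which each $m$-subset of $[n]$ has score at least $p'$. If $\mathbf P$ is a team of $l$ machines, the weights can be taken to be multiples of $1/l$.*

PROOF. Increasing $p'$ if necessary, assume that it is rational. Choose a rational $\varepsilon>0$ with $p'+\varepsilon<p$. Suppose that no weighted system of the stated kind exists. We produce a language in $\mathcal L_{m,n}$ on which $\mathbf P$ fails.

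A condition $(\sigma,X)$ has *level $t$* if $X$ contains no $\langle i,y\rangle$ with $t<i\le n$. A condition $\pi$ is *$t$-saturated* if it has level $t$ and every extension $\pi'$ of level $t$ satisfies $\|\pi'\|\le\|\pi\|+\varepsilon$. This property is $\Pi_2$. Since norms are at most $1$, every condition of level $t$ has a $t$-saturated extension.

A condition $(\sigma,X)$ *announces $e$ at $t$* if $\langle t,e\rangle\in X$ and $\langle t,y\rangle\in\mathrm{content}(\sigma)$ for all $y<e$. In that case $h_t(L)=e$ for every $L$ that the condition fits.

Every r.e. set $V$ has infinitely many grammars, so it has one, $e$, with $\langle t,e\rangle\notin\mathrm{content}(\sigma)$. Consequently, every condition of level $t-1$ has an extension of level $t$ that announces a grammar for $V$ at $t$.

**Step 1: Configurations.** A *configuration* for a grammar $z$, with cells $C_c$, consists of the following finite data:

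- grammars $e_t$ and conditions $\pi_t=(\sigma_t,X_t)$, for $t\in[n]$;
- distinct cell numbers $c(S)$, for $S\subseteq[n]$;
- families $\mathcal G_{t,g}$ of subsets of $[t]$, for $t\in[n]$ and $g\in G(\sigma_t)$;
- an $m$-set $A\subseteq[n]$.

These data must satisfy four requirements. The first three apply to all $t\in[n]$, $S\subseteq[n]$ and $g\in G(\sigma_t)$.

(C1) $\pi_t$ is $t$-saturated, announces $e_t$ at $t$, and extends $\pi_{t-1}$ if $t>1$.

(C2) $W_z\subseteq W_{e_t}$. The cell $C_{c(S)}$ is contained in $W_{e_t}$ if $t\in S$, and is disjoint from it otherwise.

(C3) If $S\cap[t]\in\mathcal G_{t,g}$, then $C_{c(S)}-W_g$ is finite. Otherwise $C_{c(S)}\cap W_g$ is finite.

To state the fourth, put $w_0=0$ and $w_t=w_{\pi_t}$ for $t\in[n]$, and let
$$\mathcal F_{t,g}=\{B\in\mathcal G_{t,g}\mid B\text{ meets every member of }\mathcal G_{t,g}\}.$$
This family is intersecting. Give the rule $(t,\mathcal F_{t,g})$ the weight $w_t(g)-w_{t-1}(g)$. By (C1) the weights are nonnegative, and their sum is $\|\pi_n\|\le1$. For a team of $l$ machines they are multiples of $1/l$.

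(C4) In this weighted system, $A$ has score less than $p'$.

Requirements (C1) and (C2) are $\Pi_2$, and (C4) is $\Sigma_2$. The two conclusions in (C3) say that $Z_c$ is almost contained in $W_z\cup W_g$, and that $Z_c\cap W_g$ is almost contained in $W_z$. Both are $\Sigma_3$. Hence $\emptyset''$ can enumerate the configurations for $z$, uniformly in $z$. Using the first one enumerated, if any, define
$$\Gamma(z)=\{c(A)\}\cup\{c(S)\mid S\subseteq[n],\ S\cap A=\emptyset\}.$$
Fix the grammar $z$ that Lemma 1 provides for this $\Gamma$.

**Step 2: A configuration for $z$ exists.** This step uses only part (a) of Lemma 1, and its choices need not be effective. Identify cell numbers with rationals by a recursive bijection. Recall that if a set dense in an interval is split into finitely many parts, then some part is dense in a subinterval.

For $t=0,\dots,n$ and $B\subseteq[t]$, we choose a nonempty open interval $I^t_B$ with rational endpoints and a set $Y^t_B\subseteq I^t_B$ of rationals dense in it. For each $t$ the intervals will be pairwise disjoint. Begin with $I^0_\emptyset=(0,1)$, all the rationals in it, and the empty condition $\pi_0$.

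At step $t\ge1$, let $J$ be the recursive set of rationals in the right halves of the intervals $I^{t-1}_B$. Extend $\pi_{t-1}$ to a $t$-saturated condition $\pi_t$ that announces at $t$ a grammar $e_t$ for
$$W_z\cup\bigcup_{c\in J}Z_c.$$
Color each $c$ with the set $\{g\in G(\sigma_t)\mid C_c-W_g\text{ is finite}\}$. There are finitely many colors. If $g\in G(\sigma_t)$ is absent from the color of $c$, then $C_c\cap W_g$ is finite, by Lemma 1(a).

For each $B\subseteq[t-1]$, choose $I^t_B$ within the left half of $I^{t-1}_B$, together with a monochromatic dense subset $Y^t_B$ contained in $Y^{t-1}_B$. Choose $I^t_{B\cup\{t\}}$ and $Y^t_{B\cup\{t\}}$ in the same way within the right half. Let $\mathcal G_{t,g}$ consist of those $B\subseteq[t]$ for which the color of $Y^t_B$ contains $g$.

At the end, choose $c(S)\in Y^n_S$. Then $c(S)\in Y^t_{S\cap[t]}$ for every $t$, and (C1)–(C3) hold. By our supposition, some $m$-set $A$ satisfies (C4).

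Thus $\Gamma(z)$ is defined. From here on, all data refer to the configuration used to compute $\Gamma(z)$. By Lemma 1(b), the cell $C_{c(A)}$ and the cells $C_{c(S)}$ with $S\cap A=\emptyset$ are infinite, while all other cells have finite union.

**Step 3: The language.** Put $t=\max A$, and define
$$D=\bigcup_{S\cap A=\emptyset}C_{c(S)},\qquad L=\bigl(N-(D\cup X_t)\bigr)\cup\mathrm{content}(\sigma_t).$$
Cells are co-r.e., so $L$ is r.e. It is thick, and $\pi_t$ fits it.

For $i\in A$ we have $h_i(L)=e_i$. By (C2), $W_{e_i}$ contains $W_z$ and $C_{c(A)}$, and is disjoint from $D$. Hence $W_{e_i}=^*N-D=^*L$. This proves that $L\in\mathcal L_{m,n}$.

Suppose that $s\in[t]$ and that $g\in G(\sigma_s)$ is correct for $L$. The set $W_g$ almost contains the infinite cell $C_{c(A)}$, so (C3) gives $A\cap[s]\in\mathcal G_{s,g}$. If $B\subseteq[s]$ is disjoint from $A$, then $W_g$ almost misses the infinite cell $C_{c(B)}$, so (C3) gives $B\notin\mathcal G_{s,g}$. Therefore $A\cap[s]\in\mathcal F_{s,g}$, and the rule $(s,\mathcal F_{s,g})$ accepts $A$. Summing the weights of these rules and using (C4),
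$$\sum_{g\text{ correct}}w_t(g)<p'.\tag{2}$$

**Step 4: The text.** Apply Lemma 3 to $L$ with $\rho_0=\pi_t$, and put $w_\infty(g)=\sup_iw_{\rho_i}(g)$. Since $N-L\subseteq X_t\cup\bigcup_cZ_c$, every $\rho_i$ has level $t$. Saturation and monotone convergence give
$$\sum_g\bigl(w_\infty(g)-w_t(g)\bigr)\le\varepsilon,$$
and every term of this sum is nonnegative. By (2), $\mathbf P$ identifies the resulting text $T$ with probability
$$\sum_{g\text{ correct}}\gamma_T(g)\le\sum_{g\text{ correct}}w_\infty(g)<p'+\varepsilon<p.$$
This contradicts the hypothesis on $\mathbf P$. ∎

**Theorem 2.** *The following are equivalent.*

*(a) $\mathbf{Team}^m_n\mathbf{TxtEx}^*\subseteq\mathbf{Team}^k_l\mathbf{TxtEx}^*$.*

*(b) $\mathcal L_{m,n}\in\mathbf{Team}^k_l\mathbf{TxtEx}^*$.*

*(c) An $(m,n;k,l)$-scheme exists.*

*Consequently, (a) is decidable from $m,n,k,l$.*

PROOF. Since $\mathcal L_{m,n}\in\mathbf{Team}^m_n$, (a) implies (b). Proposition 1 shows that (c) implies (a).

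Assume (b), and apply Theorem 1 with $p=k/l$ and $(k-1)/l<p'<p$. All scores are multiples of $1/l$, so each $m$-set has score at least $k/l$. Listing each rule of weight $j/l$ exactly $j$ times gives a scheme.

Only rules of length at most $n$ matter, so (c) can be checked by finite search. ∎

### 5.4 Success Ratio and Redundancy

We use the Erdős–Ko–Rado theorem in the following form [7; 10, Chapter 7]. If $1\le b\le s/2$, an intersecting family contains at most the fraction $b/s$ of the $b$-subsets of $[s]$. If $b<s/2$, equality holds only for a *star*, the family of all $b$-sets containing one fixed element.

The argument with stars below follows Stahl's treatment of multicolorings [20]; see also [10, Lemma 7.9.3].

**Lemma 4.** *Let $m/n\le2/3$, and suppose that a weighted system gives each $m$-subset of $[n]$ score at least $p$.*

*(a) Then $p\le m/n$.*

*(b) If $p=m/n<2/3$ and all weights are multiples of $1/l$, then $n$ divides $l$.*

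PROOF. Let $\Lambda_s$ be the total weight of the rules of length at most $s$. The score of $[m]$ shows that $\Lambda_m\ge p$.

Suppose that $1\le s\le t\le n$ and that $b=m-(t-s)$ satisfies $0\le b\le s/2$. Choose a $b$-set $B\subseteq[s]$ uniformly, and put $A_B=B\cup[s+1\,..\,t]$. No rule of length greater than $t$ accepts $A_B$. For a rule of length at most $s$, the sets $B$ with $A_B$ accepted form an intersecting family, so they have probability at most $b/s$. Averaging the score gives $p\le(b/s)\Lambda_s+\Lambda_t-\Lambda_s$, that is,
$$\Lambda_t\ge p+\frac{t-m}{s}\,\Lambda_s.\tag{3}$$

(a) If $n>2m$, take $s=t=n$ to get $p\le(m/n)\Lambda_n\le m/n$. If $n\le2m$, take $s=m$ and $t=n$ to get
$$1\ge\Lambda_n\ge p+\frac{n-m}{m}\Lambda_m\ge\frac{pn}{m}.$$

(b) *Case 1: $n\ne2m$.* With the choice of $s,t$ made in (a), we have $0<b<s/2$, and all the inequalities used there are equalities. Hence $\Lambda_s=s/n$ and every $A_B$ has score exactly $p$. Among rules of positive weight, those with length in $[s+1\,..\,n]$ accept every $A_B$. Each one of length at most $s$ accepts $A_B$ precisely for the sets $B$ in a star.

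Let $x_i$ be the total weight of the rules whose star is centered at $i$. Then $\sum_{i\in B}x_i$ is independent of $B$. Exchanging one element of $B$ shows that all $x_i$ are equal, so $x_i=\Lambda_s/s=1/n$. Thus $1/n$ is a multiple of $1/l$.

*Case 2: $n=2m$.* Taking $(s,t)=(n-1,n)$ in (3) gives $\Lambda_{n-1}\le(n-1)/n$. If $m\ge2$, taking $(s,t)=(m,n-1)$ gives
$$\Lambda_{n-1}\ge\frac12+\frac{m-1}{2m}=\frac{n-1}{n}.$$
For $m=1$ the same bound is just $\Lambda_1\ge p$. Hence $(n-1)/n$ is a multiple of $1/l$, and $n$ divides $l$. ∎

**Theorem 3.**

*(a) If $m/n\le2/3$, then $\mathbf{Team}^m_n\subseteq\mathbf{Prob}^p$ if and only if $p\le m/n$.*

*(b) If $m/n<2/3$ and $k/l\ge m/n$, then $\mathbf{Team}^m_n\subseteq\mathbf{Team}^k_l$ if and only if $(k,l)=(jm,jn)$ for some integer $j$.*

PROOF. Both "if" directions follow from the remarks in Section 4. For the converse in (a), Theorem 1 and Lemma 4(a) give $p'\le m/n$ for every $0<p'<p$.

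For the converse in (b), part (a) gives $k/l=m/n$. Take a scheme from Theorem 2 and give each rule weight $1/l$. By Lemma 4(b), $n$ divides $l$. ∎

**Theorem 4.** *Among the classes $\mathbf{Team}^m_n\mathbf{TxtEx}^*$ and $\mathbf{Prob}^p\mathbf{TxtEx}^*$, those with ratio above $2/3$ equal $\mathbf{TxtEx}^*$, and those with ratio $2/3$ equal $\mathbf{Team}^2_3\mathbf{TxtEx}^*$. There are no other equalities between these classes.*

PROOF. Every class of ratio $p$ contains $\mathbf{TxtEx}^*$ and is contained in $\mathbf{Prob}^p$. Proposition 2(a) with $q=1$ therefore gives the first collapse. The second follows from
$$\mathbf{Team}^2_3\subseteq\mathbf{Team}^{2j}_{3j}\subseteq\mathbf{Prob}^{2/3}\subseteq\mathbf{Team}^2_3.$$

Consider two classes with ratios $p<p'$, where $p\le2/3$. The first contains some $\mathbf{Team}^m_n$ with $m/n\le2/3$ and $m/n<p'$. By Theorem 3(a), the second does not.

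At a common ratio below $2/3$, team classes with different parameters differ by Theorem 3(b). The probabilistic class of that ratio differs from $\mathbf{Team}^m_n$ because it contains $\mathbf{Team}^{2m}_{2n}$, which $\mathbf{Team}^m_n$ does not. ∎

### 5.5 The Number of Machines Needed for Simulation

Lovász [15] proved that, for $b\ge1$ and $u\ge2b$, covering the $b$-subsets of $[u]$ requires at least $u-2b+2$ intersecting families. We apply this theorem repeatedly along the order of convergence.

**Lemma 5.** *Let $k\le m$ and $q=\lfloor l/k\rfloor$. If an $(m,n;k,l)$-scheme exists, then*
$$n<2m+(q-1)k-\lceil(m-k)/2^q\rceil.$$

PROOF. For $s\ge0$, put
$$d_s=\lceil(m-k)/2^s\rceil,\qquad u_s=2m+(s-1)k-d_s.$$
Then $u_0=m$ and $u_s-u_{s-1}=k+\lfloor d_{s-1}/2\rfloor>0$. We show by induction that if $u_s\le n$, then at least $(s+1)k$ rules have length at most $u_s$. Since $l<(q+1)k$, this gives $n<u_q$.

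For $s=0$, consider the set $[m]$. Now let $s\ge1$ and $u_s\le n$. By induction, we can select $sk$ rules of length at most $u_{s-1}$. Put
$$b=m-(u_s-u_{s-1})=m-k-\lfloor d_{s-1}/2\rfloor\ge0.$$
Then
$$u_{s-1}-2b+2=sk+2-\bigl(d_{s-1}-2\lfloor d_{s-1}/2\rfloor\bigr)\ge sk+1,$$
and in particular $u_{s-1}\ge2b$.

For each selected rule, the $b$-sets containing a member of its family form an intersecting family. So, by Lovász's theorem, some $b$-set $B\subseteq[u_{s-1}]$ contains no member of any selected family. If $b=0$, take $B=\emptyset$.

All selected rules reject the $m$-set $B\cup[u_{s-1}+1\,..\,u_s]$. Hence $k$ further rules accept it, and these have length at most $u_s$. ∎

For $k=1$ this bound is attained by taking majorities in disjoint blocks of decreasing size. A split into two disjoint blocks already occurs in the proof of [13, Theorem 4].

**Theorem 5.** *$\mathbf{Team}^m_n\mathbf{TxtEx}^*\subseteq\mathbf{Team}^1_l\mathbf{TxtEx}^*$ if and only if*
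$$n<2m+l-1-\left\lceil\frac{m-1}{2^l}\right\rceil.$$

PROOF. Necessity follows from Theorem 2 and Lemma 5.

For sufficiency, put $b_j=1+\lceil(m-1)/2^j\rceil$, so that $b_0=m$ and $b_j=\lfloor b_{j-1}/2\rfloor+1$. Put $t_j=2(m-b_j)+j$. Then $t_0=0$, and
$$t_j-t_{j-1}=2(b_{j-1}-b_j)+1=2\lceil b_{j-1}/2\rceil-1\le b_{j-1}.$$
For $j\in[l]$, let rule $j$ have length $t_j$, and let its family consist of the strict majorities of the block $[t_{j-1}+1\,..\,t_j]$.

We claim that if rules $1,\dots,j$ all reject an $m$-set $A$, then $A$ has at least $b_j$ elements above $t_j$. This holds for $j=0$. If it holds for $j-1$, then $\max A\ge t_{j-1}+b_{j-1}\ge t_j$. Rejection by rule $j$ therefore means that $A$ has at most $b_{j-1}-b_j$ elements in block $j$, which proves the claim.

An $m$-set rejected by all $l$ rules thus satisfies
$$\max A\ge t_l+b_l=2m+l-1-\lceil(m-1)/2^l\rceil>n.$$
So the rules form an $(m,n;1,l)$-scheme, and Proposition 1 applies. ∎

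Setting $n=2m$ gives the following.

**Corollary 1.** *$\mathbf{Team}^m_{2m}\subseteq\mathbf{Team}^1_l$ if and only if $m\le(l-2)2^l+1$.*

For example, three machines can replace every $9$-out-of-$18$ team, but not every $10$-out-of-$20$ team.

**Theorem 6.** *Let $q=\lfloor l/k\rfloor$. The inclusion $\mathbf{Prob}^p\mathbf{TxtEx}^*\subseteq\mathbf{Team}^k_l\mathbf{TxtEx}^*$ holds if $p>\theta_q$ and fails if $p<\theta_q$.*

PROOF. If $p>\theta_q$, Proposition 2(a) gives
$$\mathbf{Prob}^p\subseteq\mathbf{Team}^1_q\subseteq\mathbf{Team}^k_{qk}\subseteq\mathbf{Team}^k_l.$$

If $p<\theta_q$, choose $m,n$ with $p\le m/n<\theta_q$, so that $n>(2-2^{-q})m$. After multiplying both by a large integer, we have $m\ge k$ and $n\ge(2-2^{-q})m+qk$. The inequality of Lemma 5 then fails. By Theorem 2, $\mathbf{Team}^m_n\not\subseteq\mathbf{Team}^k_l$, whereas $\mathbf{Team}^m_n\subseteq\mathbf{Prob}^p$. ∎

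**Corollary 2.** *$\mathbf{Prob}^p$ is contained in some class $\mathbf{Team}^k_l$ if and only if $p>1/2$.*

### 5.6 On the Difficulty of a Formula in Four Parameters

One may ask for a formula like that of Theorem 5 for every $k$. Such a formula would solve an old problem in graph theory.

The *Kneser graph* $K(a,b)$ has the $b$-subsets of $[a]$ as vertices, with disjoint sets adjacent. Stahl [20] conjectured in 1976 a numerical criterion for the existence of a homomorphism between two Kneser graphs. According to van den Heuvel and Xu [12], the conjecture is open, including in the range $2b<a<3b$.

**Theorem 7.** *Let $b,b'\ge1$, $2b\le a<3b$ and $2b'\le a'$. Then $\mathbf{Team}^a_{2a-b}\subseteq\mathbf{Team}^{a'}_{2a'-b'}$ if and only if there is a homomorphism from $K(a,b)$ to $K(a',b')$.*

PROOF. Assume the inclusion, and take a scheme from Theorem 2. Select $a'$ rules that accept $[a]$. They have length at most $a$, and at most $a'-b'$ rules remain.

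For a $b$-set $B\subseteq[a]$, the $a$-set $B\cup[a+1\,..\,2a-b]$ is therefore accepted by at least $b'$ selected rules. Map $B$ to a set of $b'$ such rules. Since $B$ contains a member of each of their families, disjoint sets have disjoint images. This is the required homomorphism.

Conversely, let $f$ be a homomorphism. For $j\in[a']$, take the rule of length $a$ whose family consists of the $b$-sets $B$ with $j\in f(B)$, together with all $2b$-subsets of $[a]$. This family is intersecting because $3b>a$. Put $t=2(a-b)+1$, and add $a'-b'$ copies of the rule of length $t$ given by the strict majorities of $[t]$.

Let $A$ be an $a$-subset of $[2a-b]$. It omits $a-b$ elements, and $\max A\ge a$. If $\max A<t$, then $A$ has at most $a-2b$ elements above $a$, so the first $a'$ rules all accept it. If $\max A\ge t$, all $a'-b'$ majority rules accept it. In this case at least $b'$ of the first rules also accept it, since $A\cap[a]$ has at least $b$ elements. The rules thus form a scheme, and Proposition 1 gives the inclusion. ∎

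## 6 Conclusions

When all learners may make finitely many errors, every inclusion between team classes is witnessed by fixed voting rules. This makes inclusion decidable, determines all equalities among team and probabilistic classes, and gives the exact number of machines needed when one success suffices.

Two numerical questions are left open. Theorem 6 does not decide the boundary probability $p=\theta_q$ for $q\ge2$; the case $q=1$ reduces to teams by Theorem 4. Also, for general $k$ our criterion is a finite search, and Theorem 7 shows that a formula would have to determine homomorphisms between Kneser graphs in an open range.

The characterization is specific to finitely many errors. It is false for error-free identification, where $3$-out-of-$6$ teams can be replaced by $1$-out-of-$2$ teams [13] although no $(3,6;1,2)$-scheme exists.

## References

[1] A. Ambainis. Probabilistic inductive inference: a survey. *Theoretical Computer Science*, 264:155–167, 2001.

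[2] A. Ambainis. Probabilistic and team PFIN-type learning: general properties. *Journal of Computer and System Sciences*, 74:457–489, 2008.

[3] A. Ambainis, K. Apsītis, R. Freivalds, and C. H. Smith. Hierarchies of probabilistic and team FIN-learning. *Theoretical Computer Science*, 261:91–117, 2001.

[4] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[5] J. Case and C. Lynes. Machine inductive inference and language identification. In *Proceedings of ICALP*, LNCS 140, pages 107–115, 1982.

[6] M. Charikar, C. Pabbaraju, and A. Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.

[7] P. Erdős, C. Ko, and R. Rado. Intersection theorems for systems of finite sets. *Quarterly Journal of Mathematics*, 12:313–320, 1961.

[8] R. M. Friedberg. Three theorems on recursive enumeration. *Journal of Symbolic Logic*, 23:309–316, 1958.

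[9] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[10] C. Godsil and G. Royle. *Algebraic Graph Theory*. Springer, 2001.

[11] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[12] J. van den Heuvel and X. Xu. Multi-colouring of Kneser graphs: notes on Stahl's conjecture. arXiv:2407.05730, version of January 2025.

[13] S. Jain and A. Sharma. Computational limits on team identification of languages. *Information and Computation*, 130:19–60, 1996.

[14] M. Kummer. The strength of noninclusions for teams of finite learners. In *Proceedings of COLT*, 1994.

[15] L. Lovász. Kneser's conjecture, chromatic number, and homotopy. *Journal of Combinatorial Theory, Series A*, 25:319–324, 1978.

[16] D. Osherson and S. Weinstein. Criteria of language learning. *Information and Control*, 52:123–138, 1982.

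[17] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.

[18] L. Pitt and C. Smith. Probability and plurality for aggregations of learning machines. *Information and Computation*, 77:77–92, 1988.

[19] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[20] S. Stahl. $n$-tuple colorings and associated graphs. *Journal of Combinatorial Theory, Series B*, 20:185–203, 1976.
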